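# Critical Polynomial Degrees for Ranking Log-Concave Variables by Generalized Correlation

Claude

*Autonomous unpublished manuscript*

Hall and Miller ranked $p$ explanatory variables by the largest sample correlation between the response and a polynomial of degree $d$ in each variable. For fixed $d$ and sample size $n$, they showed that the ranking resolves correlations of order $(n^{-1}\log n)^{1/2}$. We determine how fast $d$ can grow when each variable has an unknown log-concave density and the response satisfies a variance condition. If $p$ grows polynomially, the response is sub-Gaussian, and $O(n^\beta)$ variables are influential, then their conclusion persists for $d\le\{\kappa(\beta)-\epsilon\}\log n$. The constant $\kappa(\beta)$ is explicit and cannot be increased. If $p\to\infty$ and $\log p=o(n)$, a median-based ranking resolves correlations of order $\{(d+\log p)/n\}^{1/2}$ for $d\le(\frac14-\epsilon)\log(n/\log p)$. For $d\ge(\frac14+\epsilon)\log(n/\log p)$ every method fails for some distributions in the class, even when one generalized correlation tends to 1 and all the others tend to 0. For fixed $d$ and nondegenerate designs, not necessarily log-concave, we also weaken the original moment condition. The main tool is a moment inequality for polynomials of log-concave vectors whose exponential growth in the degree is optimal.

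**Key Words:** Hypercontractivity; Laguerre polynomial; Leverage; Median of means; Minimax lower bound; Variable selection.

## 1. INTRODUCTION

Suppose that a scalar response $Y_i$ is recorded together with a long vector $X_i=(X_{i1},\ldots,X_{ip})$, for $1\le i\le n$. To find components that act nonlinearly, Hall and Miller (2009) proposed ordering the indices $j$ by the greatest empirical correlation between $Y_i$ and $h(X_{ij})$, where $h$ ranges over a class $\mathcal H$. In their main result, Theorem 2, $\mathcal H$ consists of the polynomials of a fixed degree $d$, the dimension is $p=O(n^\gamma)$, and moments of some order exceeding $4d(\gamma+1)$ are bounded. The conclusion is that strong components are listed before weak ones, with the dividing line at order $(n^{-1}\log n)^{1/2}$.

A fixed degree misses every effect orthogonal to the polynomials of that degree, so one would like $d$ to increase with $n$. The obstacle is that, for an unbounded variable, a polynomial of high degree can have most of its variance in a region containing no data. Its population correlation with the response may then have little to do with the sample.

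We locate the degree at which this happens when each component has a log-concave density. The class includes the normal, uniform, logistic, Laplace and exponential laws. The densities are unknown, and the dependence among components is unrestricted. Under a variance condition on the response there are two critical degrees.

The first belongs to the ranking of Hall and Miller. For polynomially growing $p$, a sub-Gaussian response and $O(n^\beta)$ influential components, it is $\kappa(\beta)\log n$, where

$$\kappa(\beta)=\sup_{q>2}\frac{\frac12-(1+\beta)/q}{\log(q-1)}. \tag{1.1}$$

For example, $\kappa(0)=\frac14$, $\kappa(1)\approx0.139$ and $\kappa(2)\approx0.120$.

The second belongs to the problem itself. When $p\to\infty$ and $\log p=o(n)$, it is $\frac14\log(n/\log p)$. Below it a modified ranking succeeds, and above it no ranking succeeds throughout the class.

Section 2 illustrates the two obstructions, Section 3 defines the rankings, and Section 4 states the results. Proofs are in the Appendix.

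Work on marginal ranking includes the correlation screening of Fan and Lv (2008). The result closest to ours is that of Fan, Feng, and Song (2011), who allowed exponentially many variables and spline spaces of growing dimension. They assumed marginal densities bounded above and away from zero on a compact interval, which excludes the tail effects studied here. Rank correlation (Li et al. 2012), distance correlation (Li, Zhong, and Zhu 2012) and transformation of the data (Delaigle and Hall 2012) also permit very large $p$, but change the quantity being ranked. For a single least squares fit, the stability theory of Cohen, Davenport, and Leviatan (2013) requires bounded basis functions. Bizeul and Klartag (2025, Lemma 3.3) treated log-concave designs. Their bound for the empirical Gram matrix contains a factor $(K\log n)^{2d}/n$, and so covers degrees up to order $\log n/\log\log n$. We know of no earlier determination of either critical degree.

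## 2. MOTIVATING EXAMPLES

The following examples are informal. They are made precise in Theorems 2 and 4.

**Example 1 (A leverage point):** Let $n^\beta$ influential components be standard exponential. The largest of their $n^{1+\beta}$ observed values is about $(1+\beta)\log n$. If some polynomial of unit variance is much larger than $n^{1/2}$ at that point, a single observation dominates its sample variance. A signal in the direction of that polynomial then disappears from the fit. This is a defect of least squares, and it can be repaired.

**Example 2 (An unseen tail):** Compare the exponential law with the same law conditioned on $[0,\tau]$. If $\tau$ is somewhat larger than $\log(n/\log p)$, one truncated component cannot be picked out from $p-1$ untruncated ones. Under the exponential law, polynomials of degree $d$ spread their variance over $[0,4d]$. If $4d>\tau$, truncation confines them to a shorter interval, on which they can oscillate faster. An oscillating regression function can therefore be almost a polynomial for one law, and almost orthogonal to all polynomials of degree $d$ for the other. This difficulty cannot be repaired.

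## 3. METHODOLOGY

### 3.1 GENERALIZED CORRELATION

Let $\mathcal H$ be the space of polynomials of degree at most $d=d_n\ge1$. The rankings are unaffected by the location and scale of the response, so we take $EY_1=0$ and $\operatorname{var}Y_1=1$. Put

$$\psi_j=\sup_{h\in\mathcal H}\frac{\operatorname{cov}\{h(X_{1j}),Y_1\}}{[\operatorname{var}h(X_{1j})]^{1/2}},\qquad 
\hat\psi_j=\sup_{h\in\mathcal H}\frac{\widehat{\operatorname{cov}}\{h(X_{\cdot j}),Y\}}{[\widehat{\operatorname{var}}\,h(X_{\cdot j})]^{1/2}}. \tag{3.1}$$

Hats denote moments of the empirical distribution, and $0/0=0$. Hall and Miller list the indices in decreasing order of $\hat\psi_j$.

Let $U_{ij}\in\mathbb R^d$ contain the orthonormal polynomials of degrees $1,\ldots,d$ for the law of $X_{1j}$, evaluated at $X_{ij}$. Then $\psi_j=|b_j|$, where $b_j=E(U_{1j}Y_1)$ and $|\cdot|$ is the Euclidean norm. Equivalently, $\psi_j$ is the $L_2$ norm of the projection of $E(Y_1\mid X_{1j})$ on $\mathcal H$. Likewise

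$$n^{1/2}\hat\psi_j=|\Pi_j\mathbf Y|, \tag{3.2}$$

where $\mathbf Y=(Y_1,\ldots,Y_n)^T$ and $\Pi_j$ projects orthogonally on the space of vectors $(h(X_{ij}))_{i\le n}$, $h\in\mathcal H$, whose entries sum to zero.

### 3.2 RANKING BY MEDIANS

Let $M$ be the least odd integer not below $A(d+\log p)$, where $A$ is a sufficiently large absolute constant. Form $M$ disjoint blocks of $N=\lfloor n/M\rfloor$ observations, and define

$$\tilde\psi_j=\sup_{h\in\mathcal H}\ \operatorname*{median}_{1\le l\le M}\ \frac{\widehat{\operatorname{cov}}_l\{h(X_{\cdot j}),Y\}}{[\widehat{\operatorname{var}}_l\,h(X_{\cdot j})]^{1/2}}, \tag{3.3}$$

where the subscript $l$ indicates computation within block $l$. No knowledge of the design is needed. The device of taking a median in each direction before optimizing comes from robust mean estimation (Lugosi and Mendelson 2019; Depersin 2020). We use (3.3) to establish what is statistically attainable, and do not address its computation.

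## 4. THEORETICAL PROPERTIES

### 4.1 ASSUMPTIONS AND A MOMENT INEQUALITY

The law of $(X_1,Y_1)$ may depend on $n$. Write $\sigma_j^2=\sup_{|\theta|=1}E\{(\theta^TU_{1j})^2Y_1^2\}$ and $\|Z\|_q=(E|Z|^q)^{1/q}$. We use the following conditions, in which $\sigma\ge1$, $\gamma>0$ and $K_0>0$ are constants:

$$\begin{array}{l}
\text{(a) the pairs }(X_i,Y_i)\text{ are i.i.d., with }EY_1=0\text{ and }\operatorname{var}Y_1=1;\\
\text{(b) each }X_{1j}\text{ has a log-concave density;}\\
\text{(c) }\sigma_j\le\sigma(1+d\psi_j)\text{ for each }j;\\
\text{(d) }p=O(n^\gamma)\text{ and }E\exp(Y_1^2/K_0^2)\le2.
\end{array}\tag{4.1}$$

Log-concavity enters through the next result.

**Proposition 1.** *Let $X$ have a log-concave density on $\mathbb R^k$, for any $k$, and let $h$ be a polynomial of degree at most $d$. Then, for every $q\ge2$,*

$$\|h(X)\|_q\le(q-1)^d\,\|h(X)\|_2. \tag{4.2}$$

*The base $q-1$ cannot be reduced, even when $k=1$.*

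Dimension-free comparisons of this kind go back to Bourgain (1991), and were developed by Kannan, Lovász, and Simonovits (1995), Bobkov (2000), and Carbery and Wright (2001). The usual form has the factor $(Kq)^d$ with an unspecified constant $K$. That would suffice for degrees up to some small multiple of $\log n$, but the critical constants require the exact base. For normal vectors, (4.2) holds with exponent $d/2$ (Nelson 1973). This already gives (4.2) for an exponential variable, which is a quadratic function of two normal variables.

Condition (4.1)(c) holds if $E(Y_1^2\mid X_{1j})\le\sigma^2$, and hence for bounded responses. It also holds for jointly normal data. Indeed, if $Z$ is the standardized version of $X_{1j}$, then $Y_1=\pm\psi_jZ+e$ with $e$ independent of $Z$. Hölder's inequality and (4.2) give $\|Z\theta^TU_{1j}\|_2\le\|Z\|_{4d+2}\|\theta^TU_{1j}\|_{2+1/d}\le14d$, so $\sigma_j\le1+14d\psi_j$.

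### 4.2 THE ORIGINAL RANKING

Put $r_n=(n^{-1}\log n)^{1/2}$, and define

$$\mathcal I_1(c_1)=\{j:\psi_j\le c_1r_n\},\qquad \mathcal I_2(c_2)=\{j:\psi_j\ge c_2r_n\}.$$

Hall and Miller write these sets in terms of covariances, but their proof concerns $\psi_j$, and we follow the proof.

**Theorem 1.** *(i) Assume (4.1), let $0\le\beta\le\gamma$, and suppose that $\limsup d/\log n<\kappa(\beta)$. There are a constant $K_1$ and a sequence $\epsilon_n\to0$ with the following property. For any nonrandom set $\mathcal S$ of $O(n^\beta)$ indices, with probability tending to 1,*

$$\hat\psi_j\le(1+\epsilon_n)\psi_j+K_1r_n\ \text{ for all }j,\qquad 
\hat\psi_j\ge(1-\epsilon_n)\psi_j-K_1r_n\ \text{ for all }j\in\mathcal S. \tag{4.3}$$

*Consequently, if $c_1>0$ and $c_2>c_1+2K_1$, then with probability tending to 1 every index in $\mathcal S\cap\mathcal I_2(c_2)$ precedes every index in $\mathcal I_1(c_1)$.*

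*(ii) Alternatively, assume (4.1)(a), that $d$ is fixed, and that $p=O(n^\gamma)$. Suppose that the eigenvalues of the covariance matrices of $(X_{1j},\ldots,X_{1j}^d)$ are uniformly bounded away from zero, and that $E|X_{1j}|^C$ and $E|Y_1|^C$ are uniformly bounded for some $C>2d(\gamma+1)+2$. Then the same conclusions hold with $\mathcal S=\{1,\ldots,p\}$.*

In part (i), one takes $\mathcal S=\mathcal I_2(c_2)$ when that set has $O(n^\beta)$ members. The choice $\beta=\gamma$ needs no sparsity.

Part (ii) recovers the theorem of Hall and Miller under fewer moments, since $2d(\gamma+1)+2<4d(\gamma+1)$. They do not state the eigenvalue condition. Some such normalization is needed to give their moment assumption content, because a bound on a finite moment of $X_{1j}$ can always be met by rescaling.

The constant in part (i) is exact.

**Theorem 2.** *Let $\beta>0$, $p=\lceil n^\beta\rceil+1$ and $d/\log n\to\kappa$, where $\kappa(\beta)<\kappa<\frac14$. Given any $0<c_1<c_2$, there are distributions satisfying (4.1), with each $X_{1j}$ standard exponential and $Y_1=\pm1$, for which the following holds. With probability tending to 1, ranking by $\hat\psi_j$ places some index of $\mathcal I_1(c_1)$ before some index of $\mathcal I_2(c_2)$.*

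Exactness of $\kappa(0)=\frac14$ follows from Theorem 4 below.

### 4.3 THE LIMIT FOR ALL METHODS

In this subsection $p\to\infty$ and $\log p=o(n)$. Put

$$T=\log(n/\log p),\qquad \rho_n=\{(d+\log p)/n\}^{1/2}.$$

**Theorem 3.** *Assume (4.1)(a)–(c), and that $(T-4d)/T^{1/3}\to\infty$. There are an absolute constant $K_2$ and a sequence $\epsilon_n\to0$ such that, for large $n$, with probability at least $1-p^{-1}$,*

$$|\tilde\psi_j-\psi_j|\le\epsilon_n\psi_j+K_2\sigma\rho_n\quad\text{for all }j. \tag{4.4}$$

*Consequently, if $c_1>0$ and $c_2>c_1+2K_2\sigma$, then with probability tending to 1, ranking by $\tilde\psi_j$ lists all $j$ with $\psi_j\ge c_2\rho_n$ before all $j$ with $\psi_j\le c_1\rho_n$.*

The degree condition holds if $d\le(\frac14-\epsilon)T$. When $p=O(n^\gamma)$ we have $T\sim\log n$ and $\rho_n=O(r_n)$. Thus the original resolution is retained almost up to degree $\frac14\log n$, without sparsity or sub-Gaussianity.

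**Theorem 4.** *Suppose that $\liminf d/T>\frac14$. There is a sequence $\epsilon_n\to0$ such that, for large $n$ and any $a_n\in(0,1]$, there are laws $P_1,\ldots,P_p$ for the sample with the following properties.*

*(i) Each satisfies (4.1)(a)–(c), with $|Y_1|\le2$ and $\sigma=2$.*

*(ii) Under $P_J$, $\psi_J\ge(1-\epsilon_n)a_n$ and $\psi_j\le\epsilon_na_n$ for all $j\ne J$.*

*(iii) For every ranking method, possibly randomized, and every $1\le\ell\le p$,*

$$\frac1p\sum_{J=1}^pP_J(J\text{ is among the first }\ell\text{ indices})\le\ell\,p^{-1+\epsilon_n}.$$

A random ordering gives $\ell/p$ in (iii), so no method improves on guessing by more than a factor $p^{o(1)}$. With $a_n=1$, this happens although one generalized correlation tends to 1 and the others tend to 0. Given any scale $t_n\to0$, the choice $a_n=\min(1,t_n\epsilon_n^{-1/2})$ rules out separation at scale $t_n$, for all $c_1$ and $c_2$.

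Theorem 4 concerns weak components with small generalized correlation, as in the definition of $\mathcal I_1$. It does not address the easier problem in which they are known to be independent of the response. Theorems 3 and 4 identify the constant $\frac14$, but do not settle every sequence with $d/T\to\frac14$. The critical degrees are worst-case values over the log-concave class, and a particular design may tolerate more.

## APPENDIX: PROOFS

Below, $K$ denotes a constant that may change from line to line, and $n$ is taken sufficiently large. The Laguerre polynomials $L_k$ are orthonormal for the standard exponential law, and the zeros of $L_k$ lie in $(0,4k+2)$. The Plancherel–Rotach formula (Szegő 1975, Theorem 8.22.8) implies that, for fixed $t>0$ and $d\to\infty$,

$$\log|L_d\{2d(1+\cosh t)\}|=d(1+t+e^{-t})+o(d). \tag{A.1}$$

We often write $q=1+e^s$, in which case

$$1-2/q=\tanh(s/2),\qquad 2(1+\cosh s)/q=1+e^{-s}. \tag{A.2}$$

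### A.1 PROOF OF PROPOSITION 1

We may assume that $d\ge1$ and $q=1+e^s>2$. The reduction to truncated exponential laws follows Kannan, Lovász, and Simonovits (1995). The estimate (A.3) is a weighted Bernstein–Walsh inequality of the kind studied by Mhaskar and Saff (1985).

*Step 1: Truncated exponential laws.* Let $X$ have density proportional to $e^{-x}$ on $[0,\tau]$, and let $\|h(X)\|_2=1$. Each $x\in[0,\tau]$ lies in an interval $I\subseteq[0,\tau]$ of length $|I|=\min(1,\tau)$. Expansion in Legendre polynomials on $I$, with the Cauchy–Schwarz inequality, gives

$$h(x)^2\le\frac{(d+1)^2}{|I|}\int_Ih^2\le(d+1)^2e^{x+1}\,\frac{1-e^{-\tau}}{|I|}\le(d+1)^2e^{x+1}.$$

Thus $|h(x)|\le De^{x/2}$ on $[0,\tau]$, where $D=e^{1/2}(d+1)$. We claim that

$$|h(x)|\le D(q-1)^de^{x/q},\qquad 0\le x\le\tau. \tag{A.3}$$

For $x\le4d$ this follows from $x(\frac12-\frac1q)\le2d\tanh(s/2)\le ds$. If $4d<x\le\tau$, write $x=2d(1+\cosh t)$ with $t>0$, and consider the entire function

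$$F(z)=z^d\,h\{d(2+z+z^{-1})\}\,e^{-d(1+z)}.$$

When $|z|=1$, the argument of $h$ is a point $x'\in[0,4d]$ and $|e^{-d(1+z)}|=e^{-x'/2}$. Hence $|F|\le D$ on the unit circle. The maximum modulus principle, applied at $z=e^{-t}$, gives

$$|h(x)|e^{-x/q}\le D\exp\big[d\{1+t+e^{-t}-2(1+\cosh t)/q\}\big].$$

The expression in braces has derivative $(1-e^{-t})\{1-(1+e^t)/q\}$. It is therefore largest at $t=s$, where by (A.2) it equals $s$. This proves (A.3).

Apply (A.3) with $q'=q+(q-1)/d$ in place of $q$. We have $(q'-1)^d\le e(q-1)^d$. Since $X$ is stochastically smaller than a standard exponential variable, $Ee^{qX/q'}\le q'/(q'-q)\le2d+1$. Therefore

$$\|h(X)\|_q\le G_d\|h(X)\|_2,\qquad G_d=7(d+1)^{3/2}(q-1)^d. \tag{A.4}$$

By an affine change of variable, (A.4) holds for every density proportional to $e^{cx}$ on a bounded interval, where $c\neq0$. The case $c=0$ follows by continuity.

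*Step 2: Localization.* We use Theorem 2.6 of Kannan, Lovász, and Simonovits (1995). Let $f_1,\ldots,f_4$ be continuous and nonnegative on $\mathbb R^k$, and let $\alpha_1,\alpha_2>0$. Suppose that

$$\Big(\int f_1\,d\mu\Big)^{\alpha_1}\Big(\int f_2\,d\mu\Big)^{\alpha_2}\le\Big(\int f_3\,d\mu\Big)^{\alpha_1}\Big(\int f_4\,d\mu\Big)^{\alpha_2}$$

whenever $\mu$ is length measure on a segment, weighted by the exponential of an affine function. Then the same inequality holds whenever $\mu$ has a compactly supported log-concave density.

Take $f_1=|h|^q$, $f_2=f_3=1$, $f_4=G_d^2h^2$, $\alpha_1=1/q$ and $\alpha_2=1/2$. The restriction of $h$ to a segment has degree at most $d$, so Step 1 verifies the hypothesis. After truncation to balls and monotone convergence, (A.4) holds for every log-concave density in every dimension.

*Step 3: Tensor powers.* Let $X^{(1)},\ldots,X^{(m)}$ be independent copies of $X$. Their joint density is log-concave, and $\prod_ih(X^{(i)})$ has degree at most $md$. By (A.4),

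$$\|h(X)\|_q^m\le7(md+1)^{3/2}(q-1)^{md}\|h(X)\|_2^m.$$

Taking $m$th roots and letting $m\to\infty$ proves (4.2).

Finally, let $X$ be standard exponential and $x=2d(1+\cosh s)$. Since $|L_d|$ increases beyond its zeros, (A.1) and (A.2) give $\|L_d(X)\|_q\ge|L_d(x)|e^{-x/q}=e^{ds+o(d)}$. Hence the base is optimal. ∎

### A.2 PROOF OF THEOREM 1

*Step 1: Truncation levels.* We choose $q>2$, $\delta>0$, $\Lambda\ge1$ and $B_n\ge1$ so that $\||U_{1j}|\|_q\le\Lambda$ for all $j$ and, with $A_n=\Lambda n^{(1+\beta)/q+\delta}$,

$$A_nB_n\le n^{1/2-\delta},\qquad nP(|Y_1|>B_n)\to0. \tag{A.5}$$

In case (i), use (1.1) to choose $q$ with $\limsup d\log(q-1)/\log n<\frac12-(1+\beta)/q$. By Proposition 1 and Minkowski's inequality we may take $\Lambda=d^{1/2}(q-1)^d$. Take $B_n=K_0(2\log n)^{1/2}$ and $\delta$ small.

In case (ii), put $\beta=\gamma$ and $q=C/d$. The eigenvalue and moment conditions allow a constant $\Lambda$. Since $(1+\gamma)/q+1/C<\frac12$, we may take $B_n=n^{1/C+\delta}$ with $\delta$ small. Hölder's inequality shows that the $\sigma_j$ are bounded, so (4.1)(c) holds here too.

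Let $R_{ij}$ be the indicator of $\{|U_{ij}|\le A_n,\ |Y_i|\le B_n\}$. By Markov's inequality,

$$P(|U_{1j}|>A_n)\le n^{-1-\beta-q\delta}, \tag{A.6}$$

and so $P(R_{1j}=0)\le1/n$.

*Step 2: The truncated sums.* We show that, with probability tending to 1, simultaneously for all $j$,

$$\begin{gathered}
\Big|\frac1n\sum_iR_{ij}U_{ij}Y_i-b_j\Big|\le K(1+\sigma_j)r_n,\qquad \Big|\frac1n\sum_iR_{ij}U_{ij}\Big|\le Kr_n,\\
\Big\|\frac1n\sum_iR_{ij}U_{ij}U_{ij}^T-I_d\Big\|_{\rm op}\le o(1).
\end{gathered}\tag{A.7}$$

Fix $j$ and a unit vector $\theta$, and put $g_i=\theta^TU_{ij}$. By Hölder's inequality, inserting the factor $R_{1j}$ changes the means of $g_1Y_1$, $g_1$ and $g_1^2$ by at most

$$\sigma_jn^{-1/2},\qquad n^{-1/2},\qquad \Lambda^2n^{2/q-1}\le A_n^2/n\le n^{-2\delta},$$

respectively. The three truncated variables are bounded by $n^{1/2-\delta}$, $n^{1/2-\delta}$ and $n^{1-2\delta}$. Their variances are at most $\sigma_j^2$, $1$ and $n^{1-2\delta}$.

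For any fixed $c$, Bernstein's inequality therefore bounds the deviations of the three averages from their means by $K(1+\sigma_j)r_n$, $Kr_n$ and $Kn^{-\delta}(\log n)^{1/2}$, except with probability $O(n^{-c})$. The unit sphere has a $\frac14$-net of at most $9^d=n^{O(1)}$ points, and each norm in (A.7) is at most twice the corresponding maximum over the net. A union bound over the net and over $j$, with $c$ large, proves (A.7).

*Step 3: The remaining observations.* With probability tending to 1, $\max_i|Y_i|\le B_n$ and $|\bar Y|\le r_n$. Let $O_j=\{i:|U_{ij}|>A_n\}$. By (A.6),

$$P(O_j\ne\emptyset\text{ for some }j\in\mathcal S)=O(n^{-q\delta}),\qquad P\big(\max_j\#O_j>k_0\big)\le p\,n^{-q\delta(k_0+1)}.$$

In case (i), fix $k_0$ so large that the second bound tends to zero. In case (ii) the first bound covers every $j$, and we take $k_0=0$. In both cases $B_n(k_0/n)^{1/2}\le Kr_n$.

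Work on the intersection of the favorable events above, and put $w^2=n^{-1}\sum_{i\in O_j}g_i^2$. The Cauchy–Schwarz inequality and (A.7) give

$$\Big|\frac1n\sum_{i\in O_j}g_iY_i\Big|\le Kwr_n,\qquad |\bar g|\le K(1+w)r_n.$$

Hence, uniformly in $j$ and $\theta$,

$$|\widehat{\operatorname{cov}}(g,Y)-\theta^Tb_j|\le K(1+\sigma_j+w)r_n,\qquad \widehat{\operatorname{var}}(g)=(1+w^2)\{1+o(1)\}.$$

Also $\sigma_jr_n\le\sigma r_n+o(1)\psi_j$, by (4.1)(c) and $d=O(\log n)$. Since $w\le(1+w^2)^{1/2}$, dividing and maximizing over $\theta$ gives the upper bound in (4.3). For $j\in\mathcal S$ we have $w=0$, and taking $\theta$ in the direction of $b_j$ gives the lower bound. The statement about ranks follows from (4.3). ∎

### A.3 PROOF OF THEOREM 2

Norms and inner products of functions refer here to the standard exponential law.

*Step 1: The leverage point.* Since $4\kappa<1$, there is $s>0$ with $2\kappa(1+\cosh s)=1+\beta$. Taking $q=1+e^s$ in (1.1) and using (A.2), we obtain $\kappa s>\frac12-\kappa(1+e^{-s})$. For $t$ slightly less than $s$, therefore,

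$$1<2\kappa(1+t+e^{-t})\le2\kappa(1+\cosh t)<1+\beta. \tag{A.8}$$

Put $x_*=2d(1+\cosh t)$, $I=[x_*,x_*+1/\log n]$, $\pi_n=\int_Ie^{-x}dx$ and $W=(L_0,\ldots,L_d)^T$. By (A.1) and (A.8),

$$|W(x_*)|^2/n\to\infty,\qquad n\pi_n\to0,\qquad n^{1+\beta}\pi_n\to\infty. \tag{A.9}$$

The zeros of $L_1,\ldots,L_d$ lie at least a fixed positive multiple of $d$ below $x_*$. Factorizing $L_k$ shows that $L_k(x)/L_k(x_*)\to1$ uniformly in $k\le d$ and $x\in I$. Thus

$$\sup_{x\in I}|W(x)-W(x_*)|=o(|W(x_*)|). \tag{A.10}$$

*Step 2: The distribution.* Let $f=W(x_*)^TW/|W(x_*)|$. Then $\|f\|_2=1$, and $f$ has mean $1/|W(x_*)|\to0$. Choose $\xi\in(2\kappa,\frac12)$ and a new exponent $q\in(2,\xi/\kappa)$. By Proposition 1 and $\log(q-1)\le q-2$,

$$\|f\,1(|f|>n^\xi)\|_2^2\le(q-1)^{dq}n^{-\xi(q-2)}\to0.$$

Let $f_0$ be $f\,1(|f|\le n^\xi)$ minus its mean. Then $\|f-f_0\|_2\to0$ and $|f_0|\le2n^\xi$. Define

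$$m_j=2c_2r_nf_0\quad(j<p),\qquad m_p(x)=c_1r_n\operatorname{sgn}(x-\log2).$$

These functions have mean zero, and their suprema tend to zero at a polynomial rate.

Let $Y_1=\pm1$ with equal probabilities. Given $Y_1$, let the $X_{1j}$ be independent, with densities $\{1+Y_1m_j(x)\}e^{-x}$ on $x>0$. Each $X_{1j}$ is standard exponential, $E(Y_1\mid X_{1j})=m_j(X_{1j})$, and $\sigma_j=1$. Moreover $\psi_p\le\|m_p\|_2=c_1r_n$, whereas $\psi_j\ge\langle m_j,f\rangle\ge c_2r_n$ for $j<p$.

*Step 3: The weak component.* For any one column $j$, write $\mathbf Y=\mathbf m+\mathbf e$, where $\mathbf m=(m_j(X_{ij}))_i$. Given that column, the $e_i$ are independent, centered and bounded by 2, with variances $1-o(1)$. The projection $\Pi_j$ has rank $d$ almost surely. So $|\Pi_j\mathbf e|^2$ has conditional mean $d\{1-o(1)\}$ and conditional variance at most $16d$. Uniformly in the values of the column,

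$$|\Pi_j\mathbf e|^2=d+o_p(\log n). \tag{A.11}$$

For a standard exponential $X$, $\operatorname{cov}\{X,\operatorname{sgn}(X-\log2)\}=\log2$. Projecting on the centered linear function and using the law of large numbers, we find for $j=p$ that $|\Pi_p\mathbf m|^2\ge\{c_0+o_p(1)\}\log n$, where $c_0=(c_1\log2)^2$. The cross term $\mathbf m^T\Pi_p\mathbf e$ has conditional mean zero and variance at most $|\mathbf m|^2=c_1^2\log n$. By (3.2),

$$n\hat\psi_p^2\ge d+\{c_0+o_p(1)\}\log n. \tag{A.12}$$

*Step 4: A strong component with a leverage point.* Take $j=1$, write $x_i=X_{i1}$, and condition on $x_1\in I$. Let $g=\theta^TW$ with $|\theta|=1$, and put $V_g^2=\sum_ig(x_i)^2$. Apply Section A.2 with $\beta=0$ to the other $n-1$ observations of this column, as we may because $\kappa<\frac14$. With probability tending to 1 none of them is truncated, and (A.7) gives $V_g^2\ge n/2$ for all such $g$. Next,

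$$\sum_im_1(x_i)g(x_i)=m_1(x_1)g(x_1)+(n-1)\langle m_1,g\rangle+\theta^TZ,$$

where $Z$ is the centered version of $\sum_{i\ge2}m_1(x_i)W(x_i)$. It satisfies $E|Z|^2\le n(d+1)\sup m_1^2=o(n)$. By (A.10), uniformly in $g$,

$$\langle m_1,g\rangle=2c_2r_n\{\langle f,g\rangle+o(1)\}=2c_2r_n\{g(x_1)/|W(x_*)|+o(1)\}.$$

Since $|g(x_1)|\le V_g$, it follows from (A.9) that

$$|\Pi_1\mathbf m|\le\sup_g\frac{|\sum_im_1(x_i)g(x_i)|}{V_g}\le o_p(1)+\frac{2c_2nr_n}{|W(x_*)|}+o(n^{1/2}r_n)=o_p\{(\log n)^{1/2}\}.$$

Let $F_j=\{n\hat\psi_j^2>d+\frac12c_0\log n\}$. The last bound and (A.11) give $P(F_1\mid X_{11}\in I)\to0$.

*Step 5: Such a component occurs.* Let $E_j$ be the event that column $j$ has an entry in $I$. Given $\mathbf Y$, the columns $j<p$ are independent and identically distributed, and

$$P(E_1\mid\mathbf Y)\ge1-(1-\pi_n/2)^n\ge n\pi_n/4.$$

By (A.9), with probability tending to 1 there is a first index $j^*<p$ for which $E_{j^*}$ occurs. Furthermore,

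$$P(j^*\text{ exists and }F_{j^*}\text{ occurs})\le E\,\frac{P(F_1\cap E_1\mid\mathbf Y)}{P(E_1\mid\mathbf Y)}\le\frac{4P(F_1\cap E_1)}{n\pi_n}\le4P(F_1\mid X_{11}\in I)\to0.$$

Together with (A.12), this shows that $\hat\psi_{j^*}<\hat\psi_p$ with probability tending to 1. ∎

### A.4 PROOF OF THEOREM 3

Since $d\le T$, we have $T-O(\log T)\le\log N\le T$. Hence $s(\log N-4d)\to\infty$, where $s=(\log N)^{-1/3}$. Put $q=1+e^s\in(2,4]$. Fix $j$ and a unit vector $\theta$, let $g_i=\theta^TU_{ij}$, and let bars denote averages over one block.

For independent centered variables and $1\le v\le2$, von Bahr and Esseen (1965) showed that $E|\sum Z_i|^v\le2\sum E|Z_i|^v$. Taking $v=q/2$ and using Proposition 1, we get

$$E\big|\overline{g^2}-1\big|\le4N^{2/q-1}(q-1)^{2d}\le4\exp\{\tfrac1{24}-\tfrac12s(\log N-4d)\}.$$

The last step uses (A.2) and $\tanh(s/2)\ge s/2-s^3/24$. Let $\eta_n$ be the right side plus $1/N$, so that $\eta_n\to0$. Since $E\bar g^2=E\bar Y^2=1/N$,

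$$E|\widehat{\operatorname{var}}_l(g)-1|\le\eta_n,\qquad E|\widehat{\operatorname{cov}}_l(g,Y)-\theta^Tb_j|\le(\sigma_j+1)N^{-1/2}.$$

Call a block *bad for $\theta$* if either error exceeds 16 times its displayed bound. This has probability at most $\frac18$.

We make the bound uniform in $\theta$ by the method of Depersin (2020). Badness is determined by the signs of four polynomials in $\theta$, each of degree at most 2. Any $m\ge d$ such polynomials in $d$ variables have at most $(Km/d)^d$ sign patterns (Warren 1968; Goldberg and Jerrum 1995). If $v\geq d$ blocks are shattered, then $2^v\le(4Kv/d)^d$. So the class of bad sets has Vapnik–Chervonenkis dimension at most $Kd$.

The expected supremum, over $\theta$, of the difference between the proportion of bad blocks and its mean is therefore at most $K(d/M)^{1/2}$ (Vershynin 2018, Theorem 8.3.23). This is below $\frac18$ when $A$ is large. By the bounded differences inequality, with probability at least $1-e^{-M/32}$, at most $\frac38M$ blocks are bad for each $\theta$ simultaneously. If $A\ge64$, this holds for all $j$ with probability at least $1-p^{-1}$.

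On that event, for every $j$ and $\theta$, the median in (3.3) lies between the ratios from two blocks that are not bad. It therefore differs from $\theta^Tb_j$ by at most $K\eta_n\psi_j+K(\sigma_j+1)N^{-1/2}$. Maximize over $\theta$, and use (4.1)(c), $dN^{-1/2}\to0$ and $N^{-1/2}\le K\rho_n$. This gives (4.4), and with it the statement about ranks. ∎

### A.5 PROOF OF THEOREM 4

Hiding the difference between two laws in an unobserved tail is an idea of Bahadur and Savage (1956). Here both laws must be log-concave and the response must be bounded. The following lemma makes that possible. Norms and inner products again refer to the standard exponential law.

**Lemma 1.** *Fix $\kappa>\frac14$ and put $\tau=d/\kappa$. There are numbers $\nu=\nu_d\to\infty$ such that $m(x)=2^{1/2}\cos(\nu x^{1/2})$ satisfies, as $d\to\infty$,*

$$\sum_{k=0}^d\langle m,L_k\rangle^2\to0,\qquad \inf_{h\in\mathcal H}\int_0^\tau(m-h)^2e^{-x}\,dx\to0. \tag{A.13}$$

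*Proof.* Since $(\kappa+\frac14)^2>\kappa$, we can fix $\alpha\in(0,1)$ with $\alpha^2(\kappa+\frac14)^2>\kappa$. Put

$$k_1=\lceil\tau/4\rceil,\qquad k_2=\lfloor\alpha(d-k_1)\rfloor,\qquad \nu=\alpha\tau^{1/2}+2k_2\tau^{-1/2},\qquad\lambda=\nu^2/4.$$

Then $\lambda/d\to\alpha^2(\kappa+\frac14)^2/\kappa>1$.

The operator $\mathcal Lf=-xf''-(1-x)f'$ satisfies $\mathcal LL_k=kL_k$, and direct differentiation gives $\mathcal Lm=\lambda m+(x-\frac12)m'$. Integrate by parts. The boundary terms carry the factor $xe^{-x}$ and vanish, so

$$(k-\lambda)\langle m,L_k\rangle=\langle(x-\tfrac12)m',L_k\rangle.$$

As $|m'(x)|\le\nu\min(x^{-1/2},\nu)$, we have $\|(x-\frac12)m'\|_2^2=O(\nu^2\log\nu)=O(d\log d)$. Bessel's inequality bounds the sum in (A.13) by $O(d\log d)/(\lambda-d)^2$, which tends to zero.

For the second assertion we multiply Hermite and Chebyshev polynomials, so that their frequencies add. Let $y_0$ and $y_1$ be the Hermite functions of orders $2k_1$ and $2k_1+1$. Thus $e^{v^2/2}y_i(v)$ is a polynomial of degree $2k_1+i$, with the parity of $i$, and

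$$y_i''+(\omega_i^2-v^2)y_i=0,\qquad \omega_i^2=4k_1+2i+1\ge\tau.$$

Normalize them by $y_0(0)=1$ and $y_1'(0)=\omega_1$. The function $(\omega_i^2-v^2)y_i^2+y_i'^2$ equals $\omega_i^2$ at zero and has derivative $-2vy_i^2$. Hence

$$y_i(v)^2\le(1-\alpha^2)^{-1},\qquad0\le v\le\alpha\tau^{1/2}. \tag{A.14}$$

By variation of constants, $y_0(v)-\cos\omega_0v$ and $y_1(v)-\sin\omega_1v$ are given by

$$\omega_i^{-1}\int_0^v\sin\{\omega_i(v-w)\}\,w^2y_i(w)\,dw,\qquad i=0,1.$$

By (A.14) they tend to zero for each fixed $v\geq0$. Note also that $\omega_i-\tau^{1/2}\to0$.

Next put

$$z_0(u)=\cos\{2k_2\arcsin(u\tau^{-1/2})\},\qquad z_1(u)=\sin\{(2k_2+1)\arcsin(u\tau^{-1/2})\}.$$

Then $z_i$ is a polynomial of degree $2k_2+i$, with the parity of $i$, and $|z_i|\le1$ on $[0,\tau^{1/2}]$. For fixed $u$ both phases equal $2k_2u\tau^{-1/2}+o(1)$, because $k_2=O(\tau)$. With $u=x^{1/2}$, define

$$\phi(x)=2^{1/2}\{y_0(\alpha u)z_0(u)-y_1(\alpha u)z_1(u)\},\qquad h_0(x)=e^{\alpha^2x/2}\phi(x).$$

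By parity, $h_0$ is a polynomial in $x$ of degree at most $k_1+k_2+1$, and $d-(k_1+k_2+1)\to\infty$. By (A.14), $\phi$ is uniformly bounded on $[0,\tau]$. By the addition formula for the cosine, $\phi(x)-m(x)\to0$ for each fixed $x$.

For any fixed polynomial $g$ we have $gh_0\in\mathcal H$ for large $d$, and

$$\int_0^\tau(gh_0-m)^2e^{-x}dx\le2\int_0^\tau g^2(\phi-m)^2e^{-(1-\alpha^2)x}dx+4\int_0^\infty(g-e^{-\alpha^2x/2})^2e^{-(1-\alpha^2)x}dx.$$

The first term tends to zero by dominated convergence. The second does not depend on $d$. It can be made arbitrarily small by the choice of $g$, since polynomials are dense in $L_2$ of an exponential law. ∎

To prove the theorem, fix $\kappa$ with $\frac14<\kappa<\liminf d/T$, and take $\tau$ and $m$ from the lemma. Then $\tau-T\to\infty$. Let $\mu_\tau$ be the exponential law conditioned on $[0,\tau]$. By the Riemann–Lebesgue lemma, the mean and variance of $m$ under $\mu_\tau$ tend to 0 and 1. Its standardized version $\tilde m$ therefore satisfies $\sup|\tilde m-m|\to0$ and $|\tilde m|\le2$.

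Define two laws for a pair of scalars $(X,Y)$.

- Under $Q_1$, draw $X$ and $X'$ independently from $\mu_\tau$. Set $Y=\tilde m(X)$ with probability $a_n$, and $Y=\tilde m(X')$ otherwise.
- Under $Q_0$, draw from $Q_1$ with probability $1-e^{-\tau}$. Otherwise let $X-\tau$ be standard exponential and, independently, let $Y=\tilde m(X')$ with $X'$ drawn from $\mu_\tau$.

The law of $X$ is $\mu_\tau$ under $Q_1$ and standard exponential under $Q_0$. Both are log-concave. The response has the same law in the two cases, with mean 0, variance 1 and $|Y|\le2$. The regression functions are $a_n\tilde m$ and $a_n\tilde m1_{[0,\tau]}$, respectively.

By the second part of (A.13), the generalized correlation under $Q_1$ is $a_n\{1-o(1)\}$. Since $\|\tilde m1_{[0,\tau]}-m\|_2\to0$, the first part shows that under $Q_0$ it is $a_n\,o(1)$. Neither $o(1)$ term depends on $a_n$.

Under $P_J$, let the rows be i.i.d., with the components of $X_i$ independent given $Y_i$. Let $(X_{iJ},Y_i)$ have law $Q_1$, and let $(X_{ij},Y_i)$ have law $Q_0$ for $j\ne J$. This gives (i) and (ii).

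Let $P_0$ be the corresponding law with $Q_0$ in every column. Under $Q_0$ the event $\{X\le\tau\}$ is independent of $Y$, and conditioning on it gives $Q_1$. Therefore

$$\frac{dP_J}{dP_0}=\frac{1(\max_iX_{iJ}\le\tau)}{(1-e^{-\tau})^n}\le\exp(2ne^{-\tau})=p^{2e^{T-\tau}}.$$

Enlarge $\epsilon_n$, if necessary, so that $\epsilon_n\ge2e^{T-\tau}$. Exactly $\ell$ indices occupy the first $\ell$ places, so

$$\sum_{J=1}^pP_J(J\text{ is among the first }\ell)\le p^{\epsilon_n}\sum_{J=1}^pP_0(J\text{ is among the first }\ell)=\ell\,p^{\epsilon_n}.$$

This proves (iii). ∎
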